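\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eul}{\mathrm{e}}

\begin{document}

\begin{frontmatter}

\title{The Optimal Cost--Coverage Trade-off for $k$-Submodular Cover with a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $k$-submodular cover problem with a matroid constraint, one labels an independent set of elements, as cheaply as possible, so that a monotone $k$-submodular utility reaches a threshold $T$. We determine how much of the threshold can be covered efficiently at every level of cost. For $k\ge2$ and $\beta\in(0,1]$, let
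\[
\Gamma_k(\beta)=\min\Bigl\{1-\eul^{-\beta},\ \frac{k}{2k-1}\bigl(1-(1-\beta)^{2-1/k}\bigr)\Bigr\}.
\]
For fixed $\epsilon>0$, we give a randomized polynomial-time algorithm that reaches utility $(\Gamma_k(\beta)-\epsilon)T$ at cost at most $\min\{\opt,\beta\,\opt+c^*\}$, where $c^*$ is the largest element cost in an optimal solution. The whole curve is optimal in the value-oracle model, and spending more than $\opt$ does not help. The result improves both factors of the bicriteria guarantee of Li, Du, Liu, Zhou and Li. We also obtain the optimal trade-off for $k$-submodular cover without a matroid.

\noindent\textbf{keywords:} $k$-submodular cover; matroid constraint; bicriteria approximation; multilinear extension; oracle lower bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A $k$-submodular function evaluates a selection of elements in which every selected element carries one of $k$ labels. Such functions express diminishing returns in tasks such as placing sensors of several types or seeding several topics in a network~\cite{HK,OY}. These tasks often come with a utility target, a price for each element, and structural restrictions, such as quotas, that form a matroid.

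Li, Du, Liu, Zhou and Li~\cite{Li} formalized this situation as the \emph{$k$-submodular cover problem with a matroid constraint} ($k$SC-M). Given a $k$-submodular function $g$ on a ground set $V$, positive costs $c(e)$, a threshold $T>0$ and a matroid $(V,\I)$, the problem is
\begin{equation}\label{eq:problem}
\min_{\mathbf x\in(k+1)^V}c(\mathbf x)\qquad\text{s.t.}\qquad g(\mathbf x)\ge T,\qquad \supp(\mathbf x)\in\I .
\end{equation}
The full threshold cannot be reached with polynomially many queries~\cite{ITY}. One therefore looks for a $(\beta_1,\beta_2)$-bicriteria approximation: a solution with independent support, cost at most $\beta_1\opt$ and utility at least $\beta_2T$. We call $\beta_2$ the \emph{coverage}. Throughout, $g$ is monotone and $k\ge2$.

\medskip
\noindent\textbf{Related work.}
For ordinary monotone submodular cover, the greedy algorithm~\cite{Wolsey} covers a $1-\eul^{-\beta}$ fraction of the threshold at cost $\beta\,\opt$ plus one element. Feldman and Kuhnle~\cite{FK} study such bicriteria guarantees systematically. For $k$-submodular cover without a matroid ($k$SC), there are streaming algorithms~\cite{WGMDZ} and stochastic greedy algorithms~\cite{NTGP}. As reported in~\cite{Li}, the Extended Greedy algorithm of Nguyen et al.\ has ratio $\bigl(\frac12(1+\ln\frac1\epsilon),\frac12(1-\epsilon)\bigr)$ for unit costs.

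The closest work is~\cite{Li}. Its main theorem gives a deterministic greedy algorithm for $k$SC-M with bicriteria ratio
\begin{equation}\label{eq:old}
\Bigl(\frac{L}{L+1}\Bigl(\ln\frac1\epsilon+\frac{1+L\epsilon}{L\epsilon}\Bigr),\ \frac{L}{L+1}(1-\epsilon)\Bigr),
\end{equation}
where $L\le1$ is the ratio of the smallest cost to the largest. The cost factor in~\eqref{eq:old} always exceeds $1$. The coverage is below $1/2$ and tends to zero with $L$. For unit costs, the analysis in~\cite{Li} gives coverage $\frac12(1-\eul^{-2\beta})$ with $\beta\,\opt+1$ elements.

For monotone $k$-submodular \emph{maximization} without constraints, Iwata, Tanigawa and Yoshida~\cite{ITY} obtained the ratio $k/(2k-1)$, and Chen~\cite{Chen} recently proved it optimal. The ratio $1/2$ is known under a matroid~\cite{Sakaue} and under a knapsack~\cite{Wang}. Huang, Wang and Zhou~\cite{HWZ} developed the multilinear extension and its rounding for such constraints. Aggarwal~\cite{Aggarwal} and Wang, Wang and Yang~\cite{WWY} improved the non-monotone ratios, and the ratios in~\cite{Aggarwal} can exceed $1/2$ when the constraint admits a large fraction of the ground set.

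A maximization ratio describes a single point of the trade-off between cost and coverage. Shrinking the budget, or discarding part of a solution, only certifies the straight line from that point to the origin. This paper asks for the entire optimal curve.

\medskip
\noindent\textbf{Our contributions.}
For $\beta>0$, write $(1-\beta)_+=\max\{1-\beta,0\}$ and define
\begin{equation}\label{eq:Gamma}
\Gamma_k(\beta)=\min\Bigl\{1-\eul^{-\beta},\ \frac{k}{2k-1}\bigl(1-(1-\beta)_+^{2-1/k}\bigr)\Bigr\}.
\end{equation}

First, for every $\beta\in(0,1]$ and arbitrary costs, our Matroid Path Ascent algorithm (MPA) achieves coverage $\Gamma_k(\beta)-\epsilon$ at cost at most $\min\{\opt,\beta\,\opt+c^*\}$ (Theorem~\ref{thm:main}). Here $c^*$ is the cost of the most expensive element of an optimal solution. Up to this one element and the error $\epsilon$, the price of coverage $\gamma\le\Gamma_k(1)$ is therefore
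\[
\max\Bigl\{\ln\frac1{1-\gamma},\ 1-\Bigl(1-\frac{2k-1}{k}\gamma\Bigr)^{k/(2k-1)}\Bigr\}\cdot\opt .
\]
Since $\Gamma_k(1)>1/2$, the endpoint $\beta=1$ improves both factors of~\eqref{eq:old} for every $L$. On all of $(0,1]$ we have $\Gamma_k(\beta)>\beta-\beta^2/2>\frac12(1-\eul^{-2\beta})$. For example, coverage $0.45$ costs at most $0.69\,\opt+c^*$ for every $k$, and at most $0.60\,\opt+c^*$ for $k\le3$. At this coverage, the cost factor in~\eqref{eq:old} is about $6.65$ when $L=1$, and the unit-cost analysis of~\cite{Li} gives about $1.15\,\opt+1$.

Second, every point of the curve is optimal (Theorem~\ref{thm:lower}). Coverage $\Gamma_k(\beta)+\epsilon$ at cost $\beta\,\opt+o(|V|)$ needs exponentially many queries, even for unit costs. Under a matroid constraint, so does coverage $\Gamma_k(1)+\epsilon$ at any cost.

Third, for unit costs we use at most $\lceil\beta\,\opt\rceil$ elements, in time that is also polynomial in $1/\epsilon$ (Corollary~\ref{cor:unit}). For $k$SC, we show that~\eqref{eq:Gamma} is the optimal curve for all $\beta>0$ (Corollary~\ref{cor:free}).

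These gains have a price. Our algorithms are randomized and slower than the algorithm of~\cite{Li}, which makes $O(|V|^2k)$ queries.

Several ingredients come from earlier work. The reduction to online linear optimization is the upper-linearization framework of Pedramfar and Aggarwal~\cite{PA}, which Aggarwal~\cite{Aggarwal} applied to $k$-submodular functions with one rule per element. Averaging gradients along a path goes back to non-oblivious local search~\cite{FW}. Our comparison point is the one in~\cite{HWZ}, and our potential is a one-level case of the potential in~\cite{WWY}. The lower bound uses two known types of hard instances, from~\cite{NW,Vondrak} and from~\cite{Chen}. The main new ingredients are the path~\eqref{eq:path1}--\eqref{eq:path2}, on which every element and label moves at its own speed, and its sharp cost bound (Lemma~\ref{lem:cost}). They show that, at every cost, nothing is harder than the worse of these two instances.

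\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:pre} fixes notation and recalls standard tools. Section~\ref{sec:main} presents MPA and proves the main theorem. Section~\ref{sec:unit} treats unit costs and proves the lower bound. Section~\ref{sec:free} treats $k$SC, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Let $n=|V|$ and $[k]=\{1,\dots,k\}$. A \emph{$k$-set} $\mathbf x\in(k+1)^V$ gives each element $e$ a label $\mathbf x(e)\in\{0,1,\dots,k\}$, where $0$ means that $e$ is not selected. Its support is $\supp(\mathbf x)=\{e:\mathbf x(e)\ne0\}$, and $\mathbf 0$ is the empty $k$-set. We write $\mathbf x\preceq\mathbf y$ if $\mathbf y$ agrees with $\mathbf x$ on $\supp(\mathbf x)$. The restriction of $\mathbf x$ to $S\subseteq V$ is $\mathbf x|_S$, and $\mathbf x^{-e}=\mathbf x|_{V\setminus\{e\}}$.

The $k$-set $\mathbf x\sqcap\mathbf y$ keeps the labels on which $\mathbf x$ and $\mathbf y$ agree. The $k$-set $\mathbf x\sqcup\mathbf y$ keeps all their labels, except on elements with two different nonzero labels. A function $g$ is \emph{$k$-submodular} if $g(\mathbf x)+g(\mathbf y)\ge g(\mathbf x\sqcap\mathbf y)+g(\mathbf x\sqcup\mathbf y)$ for all $\mathbf x,\mathbf y$. We assume $g(\mathbf 0)=0$. For $e\notin\supp(\mathbf x)$, let $\Delta_{(e,i)}g(\mathbf x)$ be the gain from giving $e$ the label $i$.

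\medskip
\noindent\textbf{Monotonicity and orthant submodularity.}
The function $g$ is \emph{monotone} if all these gains are nonnegative. It is \emph{orthant submodular} if $\Delta_{(e,i)}g(\mathbf x)\ge\Delta_{(e,i)}g(\mathbf y)$ whenever $\mathbf x\preceq\mathbf y$ and $e\notin\supp(\mathbf y)$. A monotone function is $k$-submodular if and only if it is orthant submodular~\cite{WZ}. If $g$ is monotone and $k$-submodular, then so is $\min\{g,T\}$~\cite[Lemma~1]{Li}.

\medskip
\noindent\textbf{Multilinear extension.}
For $x\in\mathbb R_+^{V\times[k]}$ put $|x_e|=\sum_i x_{e,i}$ and $|x|=(|x_e|)_{e\in V}$. Let $\D$ be the set of such $x$ with $|x_e|\le1$ for all $e$. For $x\in\D$, the random $k$-set $\mathbf R_x$ gives $e$ the label $i$ with probability $x_{e,i}$, independently over the elements. The multilinear extension of $f$ is $F(x)=\E f(\mathbf R_x)$. We write $\chi^{\mathbf y}\in\D$ for the indicator vector of a $k$-set $\mathbf y$. The next two lemmas are standard~\cite{HWZ}. In both, $f$ is monotone and $k$-submodular with $f(\mathbf 0)=0$.

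\begin{lemma}\label{lem:F}
If $x\le y$ in $\D$, then $0\le\nabla F(y)\le\nabla F(x)$ and $F(y)-F(x)\le\langle\nabla F(x),y-x\rangle$. Moreover, $F(\lambda x)\ge\lambda F(x)$ for $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
We have $\partial_{e,i}F(x)=\E\,\Delta_{(e,i)}f(\mathbf R_x^{-e})$. The two random $k$-sets can be coupled so that $\mathbf R_x\preceq\mathbf R_y$, which gives the first claim. Hence $F$ is concave along nonnegative directions, and the other claims follow.
\end{proof}

\noindent\textbf{Matroid.}
The matroid $\M=(V,\I)$ is given by an independence oracle. Its polytope $P(\M)$, the convex hull of the independent sets, equals
\[
\Bigl\{p\ge0:\sum_{e\in S}p_e\le\operatorname{rank}(S)\text{ for all }S\subseteq V\Bigr\}
\]
and can be separated in polynomial time~\cite{Schrijver}.

\begin{lemma}\label{lem:round}
Let $z\in\D$ with $|z|\in P(\M)$. In polynomial time one can sample a $k$-set $\mathbf r$ with independent support such that $\E f(\mathbf r)\ge F(z)$ and, for nonnegative costs,
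\[
\E c(\mathbf r)=\sum_e c(e)|z_e|,\qquad \operatorname{Var}c(\mathbf r)\le\sum_e c(e)^2|z_e| .
\]
\end{lemma}

\begin{proof}
Swap rounding~\cite{CVZ} turns $p=|z|$ into a random independent set $R$ with $\Pr[e\in R]=p_e$ and $\Pr[e,e'\in R]\le p_ep_{e'}$ for $e\ne e'$. It also satisfies $\E h(R)\ge\E h(R')$ for every monotone submodular $h$, where $R'$ contains each $e$ independently with probability $p_e$.

Independently of $R$, draw independent labels $\ell(e)$ with $\Pr[\ell(e)=i]=z_{e,i}/p_e$ (arbitrary if $p_e=0$), and let $\mathbf r=\ell|_R$. For fixed $\ell$, the function $S\mapsto f(\ell|_S)$ is monotone and submodular, and $\ell|_{R'}$ is distributed as $\mathbf R_z$. The claims follow.
\end{proof}

\noindent\textbf{The $k$SC-M problem.}
We write $c(S)=\sum_{e\in S}c(e)$ and $c(\mathbf x)=c(\supp(\mathbf x))$. We assume that~\eqref{eq:problem} is feasible and fix an optimal solution $\mathbf o$. Put $O=\supp(\mathbf o)$, $\opt=c(O)$ and $c^*=\max_{e\in O}c(e)$. Running times count an oracle call as one step and suppress a polynomial factor in the encoding length of the input numbers.

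\section{$k$-Submodular Cover with a Matroid Constraint and General Costs}\label{sec:main}

\subsection{MPA algorithm and its complexity}

Fix $\epsilon\in(0,1)$ and $\beta\in(0,2]$. The algorithm MPA takes $\beta\le1$, but the lemmas also cover the larger values, which are used in Section~\ref{sec:free}. If $\Gamma_k(\beta)\le\epsilon$, then $\mathbf 0$ is a valid answer, so assume $\Gamma_k(\beta)>\epsilon$. Set
\[
q=1-\frac1k,\qquad m=\Bigl\lceil\frac8\epsilon\Bigr\rceil,\qquad\delta=\frac1m,
\]
and choose a rational $\gamma$ with $\Gamma_k(\beta)-2\delta\le\gamma\le\Gamma_k(\beta)-\delta$. Since $\Gamma_k(\beta)\le\min\{\beta,1/(1+q)\}$, we have
\begin{equation}\label{eq:par}
0<\gamma\le\min\{\beta,2/3\},\qquad\delta\le\beta,\qquad1-(1+q)\gamma\ge\delta .
\end{equation}

With each $x\in\D$ we associate a path $z(t)$, $t\in[0,\gamma]$. Write $b=b(t)=\gamma-t$ and define
\begin{align}
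S_e(t)&=\sum_{i=1}^k\frac{x_{e,i}}{1-b+bx_{e,i}},&
u_e(t)&=\exp\Bigl(-\int_0^t\frac{S_e(\tau)\,d\tau}{1-b(\tau)S_e(\tau)}\Bigr),\label{eq:path1}\\
\omega_{e,i}(t)&=\frac{u_e(t)}{(1-bS_e(t))(1-b+bx_{e,i})},&
z_{e,i}(t)&=x_{e,i}\int_0^t\omega_{e,i}(\tau)\,d\tau.\label{eq:path2}
\end{align}
Lemma~\ref{lem:path} shows that the path is well defined and stays in $\D$. Given $f$ with extension $F$, define the endpoint and the averaged gradient by
\[
Z(x)=z(\gamma),\qquad W_{e,i}(x)=\int_0^\gamma(1-b)\,\omega_{e,i}(t)\,\partial_{e,i}F(z(t))\,dt .
\]
Algorithm~\ref{alg:ascent} runs online gradient ascent~\cite{Zinkevich} on unbiased estimates of $W$.

\begin{algorithm}[ht]
\caption{\textsc{Ascent}$(f,P)$}\label{alg:ascent}
\begin{algorithmic}[1]
\REQUIRE A monotone $k$-submodular $f$ on at most $n$ elements, with values in $[0,1]$ and $f(\mathbf 0)=0$; a down-closed polytope $P\subseteq\D$ with a separation oracle.
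\STATE $x^1\leftarrow0$, \ $\eta\leftarrow\delta^3/(nk)$, \ $N\leftarrow n^2k/\delta^4$
\FOR{$j=1,\dots,N$}
\STATE Draw $t\in[0,\gamma]$ uniformly, and compute $\omega(t)$ and $z(t)$ for $x^j$
\STATE Draw $\mathbf R$ distributed as $\mathbf R_{z(t)}$
\STATE $\widehat W^j_{e,i}\leftarrow\gamma(1-b(t))\,\omega_{e,i}(t)\,\Delta_{(e,i)}f(\mathbf R^{-e})$ for all $e,i$
\STATE $x^{j+1}\leftarrow$ the Euclidean projection of $x^j+\eta\widehat W^j$ onto $P$
\ENDFOR
\RETURN $Z(x^J)$ for a uniformly random $J\in[N]$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:MPA} guesses a few expensive elements, as is customary for budget constraints~\cite{CVZ}, and applies \textsc{Ascent} to the cheap elements. It does not need to know $\opt$.

\begin{algorithm}[ht]
\caption{Matroid Path Ascent (MPA)}\label{alg:MPA}
\begin{algorithmic}[1]
\REQUIRE An instance of $k$SC-M, $\beta\in(0,1]$, $\epsilon\in(0,1)$.
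\STATE $f\leftarrow\min\{g/T,1\}$
\FOR{each $\mathbf a$ with $\supp(\mathbf a)\in\I$ and $|\supp(\mathbf a)|\le m^4$, each $\theta\in\{0\}\cup\{c(e):e\in V\}$, and each $B\in\{0,\theta,\dots,n\theta\}$}
\STATE $V'\leftarrow\{e\in V\setminus\supp(\mathbf a):c(e)\le\theta\}$
\STATE $\M'\leftarrow$ the contraction $\M/\supp(\mathbf a)$, restricted to $V'$
\STATE $f_{\mathbf a}(\mathbf y)\leftarrow f(\mathbf a\sqcup\mathbf y)-f(\mathbf a)$ for $\mathbf y\in(k+1)^{V'}$
\STATE $P\leftarrow\{x\in\mathbb R_+^{V'\times[k]}:|x|\in P(\M'),\ \sum_e c(e)|x_e|\le B\}$
\FOR{$mn$ independent trials}
\STATE $z\leftarrow\textsc{Ascent}(f_{\mathbf a},P)$
\STATE Round $(1-\delta)z$ in $\M'$ to $\mathbf r$ by Lemma~\ref{lem:round}, and record $\mathbf a\sqcup\mathbf r$
\ENDFOR
\ENDFOR
\RETURN the cheapest recorded $\mathbf s$ with $f(\mathbf s)\ge\Gamma_k(\beta)-\epsilon$, or $\mathbf 0$ if there is none
\end{algorithmic}
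\end{algorithm}

One call of \textsc{Ascent} makes $O(Nnk)=O(n^3k^2\epsilon^{-4})$ evaluations. Its other operations, and the rounding, take time polynomial in $n$, $k$ and $1/\epsilon$. Numerical precision is addressed in Lemma~\ref{lem:ascent}. There are at most $(nk+1)^{m^4}(n+1)^2$ guesses, so MPA runs in time $(nk)^{O(\epsilon^{-4})}$.

\subsection{Proof of the main result}

We first record the identities that the path is designed to satisfy.

\begin{lemma}\label{lem:path}
Let $x\in\D$, $e\in V$, $i\in[k]$ and $\rho=|x_e|$. For all $t\in[0,\gamma]$,
\begin{equation}\label{eq:bounds}
1-bS_e\ge\delta,\qquad\frac{S_e}{1-bS_e}\le\frac{\rho}{1-b(1+q\rho)},\qquad0\le(1-b)\omega_{e,i}\le\frac1\delta,
\end{equation}
and
\begin{equation}\label{eq:ident}
|z_e|=1-u_e,\qquad u_e+b\bigl(|z_e|'-z_{e,i}'\bigr)=(1-b)\omega_{e,i}.
\end{equation}
\end{lemma}

\begin{proof}
The map $\xi\mapsto\xi/(1-b+b\xi)$ is concave, so $S_e\le\rho/(1-b+b\rho/k)$. By~\eqref{eq:par},
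\[
1-bS_e\ge\frac{1-b(1+q\rho)}{1-b+b\rho/k}\ge1-(1+q)\gamma\ge\delta .
\]
These two estimates and $0<u_e\le1$ give~\eqref{eq:bounds}.

Next, $|z_e|'=\sum_ix_{e,i}\omega_{e,i}=u_eS_e/(1-bS_e)=-u_e'$. Since $z(0)=0$ and $u_e(0)=1$, we get $|z_e|=1-u_e$. Finally,
\[
u_e+b|z_e|'=\frac{u_e}{1-bS_e}=(1-b+bx_{e,i})\,\omega_{e,i}=(1-b)\omega_{e,i}+bz'_{e,i}.\qedhere
\]
\end{proof}

The next lemma explains the shape of $\Gamma_k$. The path is most expensive, relative to $|x_e|$, either when $|x_e|\to0$ or when $|x_e|=1$. These two cases give the two terms of~\eqref{eq:Gamma}.

\begin{lemma}\label{lem:cost}
For all $x\in\D$ and $e\in V$, we have $|Z_e(x)|\le\beta|x_e|$.
\end{lemma}

\begin{proof}
For $\rho\in[0,1]$ define
\[
I(\rho)=\int_0^\gamma\frac{\rho\,db}{1-b(1+q\rho)},\qquad\mu(\rho)=1-\eul^{-I(\rho)} .
\]
Lemma~\ref{lem:path} gives $|Z_e(x)|=1-u_e(\gamma)\le\mu(|x_e|)$. It remains to show that $\mu(\rho)\le\beta\rho$. We have $\mu(0)=0$, and $\gamma\le\Gamma_k(\beta)$ gives
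\begin{equation}\label{eq:ends}
\mu'(0)=\ln\frac1{1-\gamma}\le\beta,\qquad\mu(1)=1-\bigl(1-(1+q)\gamma\bigr)^{1/(1+q)}\le\beta .
\end{equation}

We claim that $I'I'''\ge2(I'')^2$. Fix $\rho$, differentiate under the integral sign, and substitute
\[
w=\frac{b}{1-b(1+q\rho)},\qquad dw=\frac{db}{(1-b(1+q\rho))^2}.
\]
If $\bar w$ is the value of $w$ at $b=\gamma$, this yields
\[
I'=M_0,\quad I''=2qM_1,\quad I'''=6q^2M_2,\quad\text{where } M_j=\int_0^{\bar w}w^j\,(1-b(w))\,dw .
\]
The weight $1-b(w)$ is positive and decreasing. For each $s\in[0,1]$, the set $\{w\in[0,\bar w]:1-b(w)>s\}$ is therefore an initial interval, say of length $\ell(s)$. Consequently
\[
(j+1)M_j=\int_0^1\ell(s)^{j+1}\,ds .
\]
The Cauchy--Schwarz inequality gives $(2M_1)^2\le M_0\cdot3M_2$. Hence $I'I'''=6q^2M_0M_2\ge8q^2M_1^2=2(I'')^2$, as claimed.

Since $I'>0$, the claim says that $I''/(I')^2$ is nondecreasing. Now
\[
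\mu''=\eul^{-I}(I')^2\Bigl(\frac{I''}{(I')^2}-1\Bigr),
\]
so there is $\rho_0\in[0,1]$ such that $\mu$ is concave on $[0,\rho_0]$ and convex on $[\rho_0,1]$. On the first interval, $\mu(\rho)\le\mu'(0)\rho\le\beta\rho$ by~\eqref{eq:ends}. On the second, the convex function $\mu(\rho)-\beta\rho$ is nonpositive at both endpoints, and hence throughout.
\end{proof}

We now bound the value at the end of the path. In the next two lemmas, $f$ is as in Algorithm~\ref{alg:ascent}.

\begin{lemma}\label{lem:lin}
For every $x\in\D$ and every $k$-set $\mathbf y$,
\[
\gamma f(\mathbf y)-F(Z(x))\le\langle W(x),\chi^{\mathbf y}-x\rangle .
\]
\end{lemma}

\begin{proof}
Let $Y=\supp(\mathbf y)$ and $d_{e,i}(t)=\partial_{e,i}F(z(t))$. Define $h(t)$ by
\[
h_{e,i}(t)=z_{e,i}(t)+u_e(t)\chi^{\mathbf y}_{e,i}.
\]
Thus $h$ gives the unused probability of each $e\in Y$ to the label $\mathbf y(e)$. We have $h(t)\in\D$, $h(t)\ge z(t)$ and $h(0)=\chi^{\mathbf y}$. By Lemma~\ref{lem:F},
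\begin{equation}\label{eq:gap}
F(h)-F(z)\le\sum_{e\in Y}u_e\,d_{e,\mathbf y(e)} .
\end{equation}
For $e\in Y$, the coordinate $h_{e,\mathbf y(e)}$ decreases at rate $|z_e|'-z'_{e,\mathbf y(e)}\ge0$. All other coordinates of $h$ are nondecreasing. Since $0\le\nabla F(h)\le\nabla F(z)$,
\begin{equation}\label{eq:loss}
\frac{d}{dt}F(h)\ge-\sum_{e\in Y}\bigl(|z_e|'-z'_{e,\mathbf y(e)}\bigr)d_{e,\mathbf y(e)} .
\end{equation}

Consider $\Phi(t)=(1-b)F(z(t))+bF(h(t))$, which satisfies $\Phi(0)=\gamma f(\mathbf y)$ and $\Phi(\gamma)=F(Z(x))$. Using $b'=-1$, then~\eqref{eq:gap} and~\eqref{eq:loss}, and finally~\eqref{eq:ident}, we obtain
\begin{align*}
\Phi'&=(1-b)\frac{d}{dt}F(z)+b\frac{d}{dt}F(h)-\bigl(F(h)-F(z)\bigr)\\
&\ge(1-b)\sum_{e,i}x_{e,i}\omega_{e,i}d_{e,i}-\sum_{e\in Y}\Bigl(u_e+b\bigl(|z_e|'-z'_{e,\mathbf y(e)}\bigr)\Bigr)d_{e,\mathbf y(e)}\\
&=\sum_{e,i}(1-b)\,\omega_{e,i}\,d_{e,i}\,\bigl(x_{e,i}-\chi^{\mathbf y}_{e,i}\bigr).
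\end{align*}
Integrating over $[0,\gamma]$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ascent}
\textsc{Ascent} can be implemented in time polynomial in $n$, $k$ and $1/\delta$. Its output $z\in\D$ always satisfies $|z|\le\beta|x|$ for some $x\in P$. For every $\mathbf y$ with $\chi^{\mathbf y}\in P$, it satisfies $\E F(z)\ge\gamma f(\mathbf y)-2\delta$.
\end{lemma}

\begin{proof}
Assume exact arithmetic first. The bound on $|z|$ is Lemma~\ref{lem:cost}. Conditionally on the past, $\widehat W^j$ has mean $W(x^j)$, and its entries lie in $[0,1/\delta]$ by~\eqref{eq:bounds}. Projection onto $P$ does not increase the distance to $\chi^{\mathbf y}$, so
\[
\|x^{j+1}-\chi^{\mathbf y}\|^2\le\|x^j-\chi^{\mathbf y}\|^2-2\eta\langle\widehat W^j,\chi^{\mathbf y}-x^j\rangle+\frac{\eta^2nk}{\delta^2}.
\]
Summing over $j$ and using $\|x^1-\chi^{\mathbf y}\|^2\le n$ gives
\[
\frac1N\sum_{j=1}^N\langle\widehat W^j,\chi^{\mathbf y}-x^j\rangle\le\frac{n}{2\eta N}+\frac{\eta nk}{2\delta^2}=\delta .
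\]
Taking expectations and applying Lemma~\ref{lem:lin}, we get $\E F(Z(x^J))\ge\gamma f(\mathbf y)-\delta$.

The second $\delta$ pays for finite precision. By~\eqref{eq:par} and~\eqref{eq:bounds}, the functions in~\eqref{eq:path1}--\eqref{eq:path2} and their $t$-derivatives are bounded by a polynomial in $1/\delta$. Riemann sums thus compute them to any inverse-polynomial accuracy $\xi$ in polynomial time. We draw $t$ from a grid of mesh $\xi$ and compute the projections to accuracy $\xi$ by the ellipsoid method. We round $z$ and the iterates downwards, which preserves $x^j\in P$ and the bound on $|z|$. Changing each coordinate of $z$ by $\xi$ changes the law of $\mathbf R_z$ by at most $nk\xi$ in total variation. Every estimate above therefore changes by at most $\xi\cdot\mathrm{poly}(n,k,1/\delta)$, and a suitable inverse-polynomial $\xi$ keeps the total error below $\delta$.
\end{proof}

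When $\beta<1$, we cannot afford all the expensive elements of $\mathbf o$. The next lemma shows that a suitable part of them suffices. From now on $f=\min\{g/T,1\}$. Put $\varphi(S)=f(\mathbf o|_S)$ for $S\subseteq O$. This function is monotone and submodular, with $\varphi(\emptyset)=0$ and $\varphi(O)=1$.

\begin{lemma}\label{lem:guess}
Let $\lambda=\min\{\beta,1\}$. There are disjoint sets $A,U\subseteq O$ and a number $\theta\in\{0\}\cup\{c(e):e\in V\}$ such that $|A|\le m^4$, every element of $U$ costs at most $\theta$, and
\begin{align}
(1-\gamma)\varphi(A)+\gamma\varphi(A\cup U)&\ge\gamma-\delta,\label{eq:gval}\\
c(A)+\lambda c(U)+m^2\theta&\le\min\{\opt,\ \lambda\,\opt+c^*\}.\label{eq:gcost}
\end{align}
\end{lemma}

\begin{proof}
We first partition $O$ into sets $C$, $H$ and $U$ with $|H|\le m^4$ and
\begin{equation}\label{eq:split}
\varphi(H\cup U)\ge1-\delta,\qquad\lambda c(C)\ge m^2\theta .
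\end{equation}

\textbf{Case 1:} $|O|\le m^4$. Take $H=O$, $C=U=\emptyset$ and $\theta=0$.

\textbf{Case 2:} $|O|>m^4$. Split the $m^4$ most expensive elements of $O$ into blocks $C_1,\dots,C_m$ of size $m^3$. Let $\theta$ be the smallest cost among them, and let $U$ be the rest of $O$. Submodularity gives $\sum_j\bigl(\varphi(O)-\varphi(O\setminus C_j)\bigr)\le1$, so some block $C$ has $\varphi(O\setminus C)\ge1-\delta$. Let $H$ be the union of the other blocks. Since $\lambda\ge1/m$, we have $\lambda c(C)\ge m^2\theta$.

\smallskip
In both cases, consider the monotone submodular function
\[
\psi(S)=(1-\gamma)\varphi(S)+\gamma\varphi(S\cup U),\qquad S\subseteq H .
\]
Insert the elements of $H$ in any fixed order, and let $w_e\ge0$ be the increase of $\psi$ caused by $e$. Then $\psi(S)\ge\psi(\emptyset)+\sum_{e\in S}w_e$ for all $S\subseteq H$, with equality for $S=H$.

Now sort $H$ by nonincreasing $w_e/c(e)$, and let $A$ be the shortest prefix with $c(A)\ge\lambda c(H)$. Then $\sum_{e\in A}w_e\ge\lambda\sum_{e\in H}w_e$, and so
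\begin{align*}
\psi(A)&\ge\lambda\psi(H)+(1-\lambda)\psi(\emptyset)\\
&=\lambda(1-\gamma)\varphi(H)+(1-\lambda)\gamma\varphi(U)+\lambda\gamma\varphi(H\cup U)\\
&\ge(1-\lambda)\gamma\bigl(\varphi(H)+\varphi(U)\bigr)+\lambda\gamma\varphi(H\cup U)\ \ge\ \gamma\varphi(H\cup U).
\end{align*}
The last line uses $\lambda\ge\gamma$ and then subadditivity. With~\eqref{eq:split}, this proves~\eqref{eq:gval}.

By~\eqref{eq:split}, the left side of~\eqref{eq:gcost} is at most $c(A)+\lambda(\opt-c(H))$. Since $c(A)\le\min\{c(H),\lambda c(H)+c^*\}$, inequality~\eqref{eq:gcost} follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g$ be monotone and $k$-submodular, $\beta\in(0,1]$ and $\epsilon\in(0,1)$. MPA runs in time $(nk)^{O(\epsilon^{-4})}$ and returns $\mathbf s$ with $\supp(\mathbf s)\in\I$. With probability at least $1-\eul^{-n}$,
\[
c(\mathbf s)\le\min\{\opt,\ \beta\,\opt+c^*\}\qquad\text{and}\qquad g(\mathbf s)\ge\bigl(\Gamma_k(\beta)-\epsilon\bigr)T .
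\]
If only $\mathbf a=\mathbf 0$ is tried, then the running time is polynomial in $n$, $k$ and $1/\epsilon$, and the same statement holds with the cost bound $\beta\,\opt+O(\epsilon^{-2})c^*$.
\end{theorem}

\begin{proof}
The running time was bounded above. Since $\beta\le1$ and $P(\M')$ is down-closed, Lemma~\ref{lem:ascent} gives $|z|\in P(\M')$ in every trial. The rounding is thus well defined, and every recorded $k$-set has independent support.

Take $A$, $U$ and $\theta$ from Lemma~\ref{lem:guess}. Consider one trial for the guess consisting of $\mathbf a=\mathbf o|_A$, this $\theta$, and a budget $B$ with $c(U)\le B\le c(U)+\theta$. Such a budget is tried because $c(U)\le n\theta$. The indicator vector of $\mathbf o|_U$ lies in $P$. Let $F_{\mathbf a}\le1$ be the extension of $f_{\mathbf a}$. Lemmas~\ref{lem:F}, \ref{lem:round} and~\ref{lem:ascent}, followed by~\eqref{eq:gval}, give
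\begin{align*}
\E f(\mathbf a\sqcup\mathbf r)&\ge\varphi(A)+(1-\delta)\,\E F_{\mathbf a}(z)\\
&\ge\varphi(A)+\gamma\bigl(\varphi(A\cup U)-\varphi(A)\bigr)-3\delta\ \ge\ \gamma-4\delta .
\end{align*}

Call the trial \emph{cheap} if $c(\mathbf r)\le\beta B+(m^2-2)\theta$. Since $\beta\le2$, a cheap trial satisfies
\begin{equation}\label{eq:cheap}
c(\mathbf a\sqcup\mathbf r)\le c(A)+\beta c(U)+m^2\theta .
\end{equation}
If $\theta=0$, then $V'=\emptyset$ and every trial is cheap. Otherwise, condition on $z$. By Lemmas~\ref{lem:round} and~\ref{lem:ascent}, $c(\mathbf r)$ has mean at most $(1-\delta)\beta B$ and variance at most $\theta\beta B$. By Chebyshev's inequality and the AM--GM inequality, the trial fails to be cheap with probability at most
\[
\frac{\theta\beta B}{\bigl(\delta\beta B+(m^2-2)\theta\bigr)^2}\le\frac1{4\delta(m^2-2)}\le\delta .
\]

Let $X=f(\mathbf a\sqcup\mathbf r)$ if the trial is cheap, and $X=0$ otherwise. Then $X\in[0,1]$ and $\E X\ge\gamma-5\delta\ge\Gamma_k(\beta)-7\delta$. Since $\Gamma_k(\beta)-\epsilon>0$,
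\begin{equation}\label{eq:markov}
\Pr\bigl[X\ge\Gamma_k(\beta)-\epsilon\bigr]\ge\E X-\bigl(\Gamma_k(\beta)-\epsilon\bigr)\ge\delta .
\end{equation}
With probability at least $1-(1-\delta)^{mn}\ge1-\eul^{-n}$, one of the $mn$ trials is therefore cheap and has value at least $\Gamma_k(\beta)-\epsilon$. The output then reaches this value at no greater cost. Now~\eqref{eq:cheap} and~\eqref{eq:gcost} give the cost bound.

For the last statement, repeat the argument with $A=\emptyset$, $U=O$ and $\theta=c^*$. These satisfy~\eqref{eq:gval}, and the right side of~\eqref{eq:cheap} becomes $\beta\,\opt+m^2c^*$.
\end{proof}

For $\beta<1$ an additive term is unavoidable: if $V$ has one element, any positive coverage costs $\opt$. If $c^*\le\epsilon\,\opt$ and $\epsilon<\beta$, the term can be absorbed. Since $\Gamma_k$ is $1$-Lipschitz, running MPA with $\beta-\epsilon$ then gives a $(\beta,\Gamma_k(\beta)-2\epsilon)$-bicriteria approximation.

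\section{Unit Costs and a Matching Lower Bound}\label{sec:unit}

In this section $c(e)=1$ for all $e$. The budget can then be merged into the matroid, so no elements have to be guessed.

\begin{corollary}\label{cor:unit}
For unit costs, $\beta\in(0,1]$ and $\epsilon\in(0,1)$, there is an algorithm running in time polynomial in $n$, $k$ and $1/\epsilon$ that, with probability at least $1-\eul^{-n}$, returns $\mathbf s$ with
\[
\supp(\mathbf s)\in\I,\qquad|\supp(\mathbf s)|\le\lceil\beta\,\opt\rceil,\qquad g(\mathbf s)\ge\bigl(\Gamma_k(\beta)-\epsilon\bigr)T .
\]
\end{corollary}

\begin{proof}
For each $B\in[n]$, make $mn$ independent calls of \textsc{Ascent} with $f=\min\{g/T,1\}$ and $P=\{x\in\D:|x|\in P(\M),\ \sum_e|x_e|\le B\}$. Each output satisfies $|z|\in P(\M)$ and $\sum_e|z_e|\le\lceil\beta B\rceil$. Hence $|z|$ lies in the polytope of the truncation of $\M$ to sets of size at most $\lceil\beta B\rceil$. Round $z$ in this matroid, and return the smallest result of value at least $\Gamma_k(\beta)-\epsilon$.

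For $B=\opt$, each result has at most $\lceil\beta\,\opt\rceil$ elements and expected value at least $\gamma-2\delta$. As in~\eqref{eq:markov}, it reaches the required value with probability at least $\delta$. The $mn$ repetitions give the claimed probability.
\end{proof}

We now show that the curve cannot be improved. The first family below is of the classical type used for submodular functions~\cite{NW,Vondrak}. The second is Chen's construction~\cite{Chen}, up to scaling and truncation. We need their behavior at every solution size, so we give the full argument.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$, $\beta>0$ and $\epsilon\in(0,1)$. There is $\kappa>0$ such that, for all large $n$, no randomized algorithm making at most $\eul^{\kappa n}$ evaluations performs either of the following tasks with probability at least $1/2$ on every feasible monotone unit-cost instance with $n$ elements.
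\begin{enumerate}
\item[(i)] For $\I=2^V$, find $\mathbf s$ with $c(\mathbf s)\le\beta\,\opt+\kappa n$ and $g(\mathbf s)\ge(\Gamma_k(\beta)+\epsilon)T$.
\item[(ii)] For a uniform matroid, find $\mathbf s$ with $\supp(\mathbf s)\in\I$ and $g(\mathbf s)\ge(\Gamma_k(1)+\epsilon)T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof let $\delta=\epsilon/4$ and $T=1-\delta$. Each family is specified by an integer $r=\Theta(n)$, a concave function $\Psi$, a number $\sigma$, and a random set of \emph{good} element--label pairs. For a $k$-set $\mathbf x$, let $v$ and $w$ be its numbers of good and of other pairs, each divided by $r$. Put
\[
s=v+w,\qquad\tau=\min\{s,\sigma w+\delta\},\qquad G(v,w)=\Psi(\tau)+(s-\tau)\Psi'(\tau).
\]
Concavity gives $G\ge\Psi(s)$, with equality if $\tau=s$. Define
\[
g(\mathbf x)=\min\{G(v,w),T\},\qquad g_0(\mathbf x)=\min\{\Psi(s),T\}.
\]
The function $g_0$ does not depend on which pairs are good. We verify two properties for each family.
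\begin{enumerate}
\item[(P1)] The partial derivatives $G_v$ and $G_w$ are nonnegative and nonincreasing in both variables.
\item[(P2)] For each fixed $\mathbf x$, $\Pr[g(\mathbf x)\ne g_0(\mathbf x)]\le\eul^{-\delta^2r/2}$.
\end{enumerate}

\textbf{Family 1.} Let $\Psi(s)=1-\eul^{-s}$, $\sigma=1$, $\Lambda=\ln(1/\delta)$ and $r=\lfloor\delta n/(2\Lambda)\rfloor$. Choose $r$ distinct elements uniformly at random, and call all their pairs good. On the domain $0\le v\le1$, $w\ge0$, we have $\tau=w+\min\{v,\delta\}$ and
\[
G_v=\eul^{-\tau},\qquad G_w=\eul^{-\tau}\bigl(1-(v-\delta)_+\bigr).
\]
This proves (P1). If $s\ge\Lambda$, then $g(\mathbf x)=g_0(\mathbf x)=T$. Otherwise $\E v=sr/n\le\delta/2$, and the two values differ only if $v>\delta$. Hoeffding's inequality for sampling without replacement proves (P2).

\textbf{Family 2.} Let $\Psi(s)=\bigl(1-(1-s)_+^{1+q}\bigr)/(1+q)$, $\sigma=1/q$ and $r=n$. Each element has one good label, chosen uniformly and independently. The domain is $v,w\ge0$, $s\le1$. For $s<1$,
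\[
G_v=(1-\tau)^q,\qquad G_w=(1-s)(1-\tau)^{q-1}.
\]
Both are continuous and nonnegative, and $G_v$ is nonincreasing in both variables. Where $\tau=s$, we have $G_w=(1-s)^q$. Where $\tau=w/q+\delta<s$, the function $G_w$ decreases in $v$, and
\[
\frac{\partial}{\partial w}\ln G_w=-\frac1{1-s}+\frac1{(k-1)(1-\tau)}\le0 .
\]
This proves (P1) for $s<1$, which suffices because $G$ is continuous on the closed domain. Moreover, $\tau<s$ exactly when $v>s/k+q\delta$. The variable $nv$ is binomial with parameters $ns$ and $1/k$, and $q\ge1/2$. Hoeffding's inequality proves (P2).

\smallskip
By (P1), the function $\mathbf x\mapsto G(v,w)$ is monotone and orthant submodular. Hence $g$ is monotone and $k$-submodular, and $g(\mathbf 0)=0$. In both families,
\[
G(1,0)=\Psi(\delta)+(1-\delta)\Psi'(\delta)\ge\Psi'(\delta)\ge T .
\]
The instance is thus feasible with $\opt\le r$, both for $\I=2^V$ and for the uniform matroid of rank $r$.

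Choose $\kappa>0$ so that $\kappa n\le\delta^2r/4$ in both families for large $n$. Fix the random bits of an algorithm and run it on $g_0$, stopping it if it exceeds $\eul^{\kappa n}$ evaluations. Its queries and its output do not depend on the good pairs. By (P2), $g$ and $g_0$ agree on all of them, except with probability at most $(\eul^{\kappa n}+1)\eul^{-\delta^2r/2}<1/2$. When they agree, the run on $g$ is the same, and its output satisfies
\[
g(\mathbf s)\le\Psi\bigl(|\supp(\mathbf s)|/r\bigr).
\]

For (i), take a family with $\Psi(\beta)=\Gamma_k(\beta)$. An output of admissible cost has at most $(\beta+\delta)r$ elements. Since $\Psi$ is nondecreasing and $1$-Lipschitz, its value is at most
\[
\Gamma_k(\beta)+\delta<(\Gamma_k(\beta)+\epsilon)T .
\]
For (ii), take a family with $\Psi(1)=\Gamma_k(1)$ and the uniform matroid of rank $r$. An independent output has value at most $\Gamma_k(1)<(\Gamma_k(1)+\epsilon)T$. In each case the algorithm fails with probability greater than $1/2$ on the random instance, and hence on some fixed instance.
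\end{proof}

\section{$k$-Submodular Cover without the Matroid Constraint}\label{sec:free}

By Theorem~\ref{thm:lower}(ii), cost factors above $1$ do not raise the worst-case coverage for $k$SC-M. They can help if the matroid is relaxed or absent.

\begin{corollary}\label{cor:free}
Let $\beta\in(1,2]$ and $\epsilon\in(0,1)$, and allow arbitrary positive costs. In time $(nk)^{O(\epsilon^{-4})}$ and with probability at least $1-\eul^{-n}$, one can find $\mathbf s$ whose support is a union of two independent sets, with $c(\mathbf s)\le\beta\,\opt$ and $g(\mathbf s)\ge(\Gamma_k(\beta)-\epsilon)T$. In particular, $k$SC has a $(\beta,\Gamma_k(\beta)-\epsilon)$-bicriteria approximation.
\end{corollary}

\begin{proof}
Run MPA with this $\beta$. By Lemma~\ref{lem:ascent}, $|z|\in2P(\M')\cap[0,1]^{V'}$. This is the polytope of the union of two copies of $\M'$, in which independence can be tested in polynomial time~\cite{Schrijver}. Round in that matroid instead of $\M'$. Every recorded support is then a union of two independent sets of $\M$.

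The estimates of value and cost in the proof of Theorem~\ref{thm:main} are unchanged. By~\eqref{eq:gcost} with $\lambda=1$, the right side of~\eqref{eq:cheap} is at most $\beta\,\opt$. For $k$SC, take $\I=2^V$.
\end{proof}

The function $\Gamma_k$ is constant for $\beta\ge\ln3$. Theorem~\ref{thm:main}, Corollary~\ref{cor:free} and Theorem~\ref{thm:lower}(i) therefore determine the trade-off for $k$SC at every $\beta>0$. The least cost factor at which the coverage approaches its limit $k/(2k-1)$ is $\ln3$ for $k=2$, and $1$ for $k\ge3$.

\section{Conclusions}\label{sec:end}

For monotone $k$SC-M, the best coverage attainable with polynomially many queries at cost factor $\beta$ is $\Gamma_k(\min\{\beta,1\})$. This holds up to an arbitrarily small error in the coverage and, when $\beta<1$, one additional element. Without the matroid, the answer is $\Gamma_k(\beta)$. Neither curve depends on the ratio between the element costs.

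We have not shown that these curves can be attained deterministically. It would also be useful to obtain the additive term $c^*$ for general costs in time polynomial in $1/\epsilon$, and to determine the corresponding curve for non-monotone utilities.

\end{document}
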